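# Turning bands along great circles and the worst-case cost of pointwise simulation on the sphere

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian beams; Great circle; Lower bounds; Spheres; Turning bands

## Abstract

We study how much randomness must be consulted at each site when an isotropic Gaussian field of degree at most $N$ on the sphere of $\mathbb{R}^3$ is simulated site by site, without a stored realization. At accuracy $N^{-p}$, with $p\ge3$ fixed, and up to logarithmic factors, the answer is $N^{1/2}$ random bits for the field of pure degree $N$ and $N^{3/2}$ bits for the worst covariance. Both rates are attained by an explicit turning bands method that needs no central limit step. The lower bounds cover nonlinear and adaptive algorithms. For nonadaptive algorithms they already hold at a small fixed accuracy, where the second rate applies to typical power spectra with bounded, nondegenerate i.i.d. entries.

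## 1. Introduction

The turning bands method (Matheron, 1973) is valued because it delivers a realization at any site, independently of which other sites are wanted. Values can be produced in any order and at any resolution, and need not be stored. For methods of this kind, the relevant measure of efficiency is the cost per site at a given accuracy.

Emery et al. (2019) brought turning bands to the sphere by continuing each harmonic component of the field to a nonstationary field of $\mathbb{R}^3$. At degree $N$, their covariance bias is small when the number of frequencies is much larger than $N^2$. Many independent copies are then averaged to approach normality, and the assessment of this step is left open. Emery and Porcu (2019), Lantuéjoul et al. (2019) and Alegría et al. (2020) reproduce the covariance exactly, but also rely on the central limit theorem.

The harmonic expansion (Lang and Schwab, 2015) is exactly Gaussian. It involves $2N+1$ random variables per site for one degree, and $(N+1)^2$ for all degrees up to $N$. Greco and Marinucci (2026) show that a Gaussian field has no exact representation with substantially fewer variables in total. The algorithms of Creasey and Lang (2018) and Cuevas et al. (2020) generate a whole grid at once. Closest to our purpose are the needlet expansions of Bachmayr and Djurdjevac (2023), in which few terms matter at each site. Their localization requires the power spectrum to vary regularly with the degree, which excludes both a single high degree and a general spectrum.

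This paper determines, up to logarithms, the least cost per site in these two cases. The argument has four steps:

- A stationary process on a great circle is continued harmonically to $\mathbb{R}^3$. For any covariance of degree at most $N$, a sum of $O(N\log(N/\varepsilon))$ independent such bands, on fixed circles, is within $\varepsilon$ of the target in total variation.
- The component of degree $n$ of a band is negligible outside a strip of width about $n^{-1/2}$. Up to logarithms, the cost per site falls from $N$ to $N^{1/2}$ for one degree, and from $N^2$ to $N^{3/2}$ in general.
- We prove an uncertainty principle. There is a set containing a positive proportion of the degrees up to $N$ such that no function with this spectrum can concentrate on a set of area $N^{-1/2}(\log N)^{-7}$.
- We deduce that neither exponent can be lowered by any pointwise algorithm at accuracy $N^{-3}$, or by a nonadaptive one at a small fixed accuracy, unless it stores a number of bits comparable to the dimension of the field.

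Several ingredients are borrowed. Building harmonic functions from complex null directions goes back to Whittaker (1903). The resulting harmonics are known as spin coherent states (Perelomov, 1986) or Gaussian beams (see, e.g., Han, 2016). Our cost is a continuous version of the probe complexity of sampling (Viola, 2012; Byramji et al., 2026). Opposing the stability of a sampler to hypercontractivity is an idea of Lovett and Viola (2012), developed by Beck et al. (2012), for error-correcting codes. The uncertainty principle is modeled on results for random subsets of a bounded orthonormal system (Rudelson and Vershynin, 2008; Guédon et al., 2008). Those results do not apply here, since we select whole eigenspaces: only of order $N$ random choices are available to control a space of dimension of order $N^2$.

Section 2 defines pointwise algorithms and constructs the bands. Section 3 gives the simulation algorithm, with its accuracy and cost. Section 4 contains the lower bounds, and Section 5 discusses their scope. Two proofs are deferred to Appendix A.

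## 2. Random fields on the sphere and continuations from great circles

### 2.1. Isotropic Gaussian fields and pointwise algorithms

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb{S}^2$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{R}^3$, extended bilinearly to $\mathbb{C}^3$, and $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\sigma)$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

Let $H_n$ be the space of real spherical harmonics of degree $n$. The orthogonal projection $\Pi_n$ onto $H_n$ has kernel $(2n+1)P_n(\langle \boldsymbol s,\boldsymbol s'\rangle)$, where $P_n$ is the Legendre polynomial. Hence $\|f\|_\infty\le\sqrt{2n+1}\,\|f\|_2$ on $H_n$. By Schoenberg (1942), continuous isotropic correlation functions have the form

$$C(\theta)=\sum_{n\ge0}a_nP_n(\cos\theta),\qquad a_n\ge0,\quad\sum_n a_n=1.\tag{2.1}$$

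The associated centered Gaussian field is $Z=\sum_nZ^{(n)}$, where the $Z^{(n)}$ are independent Gaussian vectors of $H_n$ with covariance operators $v_nI$, and $v_n=a_n/(2n+1)$ is the power spectrum. We say that $C$ has *degree at most $N$* if $a_n=0$ for $n>N$. Throughout, $N\ge2$.

A *pointwise algorithm* has two sources of randomness:

1. a stored state $W$, which is any random variable with at most $2^S$ values;
2. a sequence $\xi=(\xi_1,\xi_2,\ldots)$ of independent fair bits, independent of $W$ and common to all sites.

Given a site $\boldsymbol s$ and the state $W$, the algorithm reads finitely many bits, one after another, and returns a value $Z_{\rm sim}(\boldsymbol s)$. The position of the next bit, the decision to stop and the output are arbitrary measurable functions of $\boldsymbol s$, $W$ and the bits already read for this site. We assume that $Z_{\rm sim}\in L^2(\sigma)$ almost surely. The algorithm is *nonadaptive* if the positions read depend only on $\boldsymbol s$ and $W$.

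The *cost* $q$ is the expected number of bits read at a uniformly distributed site. Access to $W$, arithmetic and deterministic tables are free, and the algorithm may be tailored to $C$. A lower bound on $q$ is thus also a lower bound on the number of bit operations per site. Every statement about $Z_{\rm sim}-Z$ refers to some coupling of $(W,\xi)$ with an exact Gaussian field $Z$.

### 2.2. Continuation of a process on a great circle to $\mathbb{R}^3$

For $\boldsymbol u\in\mathbb{S}^2$, choose a positively oriented orthonormal basis $(\boldsymbol e,\boldsymbol f,\boldsymbol u)$ and put $\boldsymbol z_{\boldsymbol u}=\boldsymbol e+\imath\boldsymbol f$. Another choice multiplies $\boldsymbol z_{\boldsymbol u}$ by a number of modulus one. We have $\langle\boldsymbol z_{\boldsymbol u},\boldsymbol z_{\boldsymbol u}\rangle=0$, so the polynomial $\langle\boldsymbol z_{\boldsymbol u},\boldsymbol s\rangle^n$ is harmonic. On the sphere, $|\langle\boldsymbol z_{\boldsymbol u},\boldsymbol s\rangle|^2=1-\langle\boldsymbol u,\boldsymbol s\rangle^2$. Therefore

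$$\beta_{n,\boldsymbol u}(\boldsymbol s)=c_n^{-1/2}\langle\boldsymbol z_{\boldsymbol u},\boldsymbol s\rangle^n,\qquad c_n=\int_0^1(1-t^2)^n\,\mathrm dt=\prod_{k=1}^n\frac{2k}{2k+1}\ge\frac1{\sqrt{2n+1}},\tag{2.2}$$

is a unit vector of the complexification of $H_n$.

Let $C$ have degree at most $N$. Let $\zeta_0,\ldots,\zeta_N$ be independent complex variables whose real and imaginary parts are independent standard normal variables. The *band with pole $\boldsymbol u$* is the field

$$Y_{\boldsymbol u}(\boldsymbol s)=\sum_{n=0}^N\sqrt{a_n}\,\operatorname{Re}\big(\zeta_n\beta_{n,\boldsymbol u}(\boldsymbol s)\big),\qquad\boldsymbol s\in\mathbb{R}^3.\tag{2.3}$$

On the great circle orthogonal to $\boldsymbol u$, it is a stationary process with covariance $\sum_n(a_n/c_n)\cos n\theta$. Eq. (2.3) continues this process harmonically in the plane of the circle, and as a constant in the direction $\boldsymbol u$.

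Now take poles $\boldsymbol u_j$ and weights $w_j>0$, and let $R_n$ be the operator on $H_n$ with kernel

$$(2n+1)\sum_jw_j\operatorname{Re}\big(\beta_{n,\boldsymbol u_j}(\boldsymbol s)\overline{\beta_{n,\boldsymbol u_j}(\boldsymbol s')}\big).$$

A cubature rule of degree only slightly larger than $\sqrt n$ already makes $R_n$ very close to the identity.

**Theorem 2.1.** *Let $n,Q\ge1$ be integers. Suppose that $\sum_jw_jf(\boldsymbol u_j)=\int f\,\mathrm d\sigma$ for all polynomials $f$ of degree less than $Q$. Then, in the Hilbert–Schmidt norm,*

$$\|R_n-I\|_{\rm HS}\le(2n+1)\exp\big(-Q^2/(8n)\big).$$

The proof is given in Appendix A.1. Note also that $R_0=I$.

## 3. Simulation algorithm

Let $C$ have degree at most $N$ and let $0<\varepsilon\le1/2$. The algorithm uses the following ingredients:

1. The numbers $\ell=\kappa\log(N/\varepsilon)$ and $Q=\lceil\sqrt{8N\ell}\,\rceil$, where $\kappa$ is a sufficiently large absolute constant.
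2. The $Q^2$ poles $\boldsymbol u_j$, $j=(i,k)\in\{1,\ldots,Q\}^2$, with colatitudes $\vartheta_i=(i-\frac12)\pi/Q$ and longitudes $\varphi_k=2\pi k/Q$.
3. The weights
$$w_j=\frac1{Q^2}\Big(1-2\sum_{r=1}^{\lfloor Q/2\rfloor}\frac{\cos2r\vartheta_i}{4r^2-1}\Big).$$
4. Independent copies $\zeta_{n,j}$ of the complex variable in (2.3).

The weights are positive because $2\sum_{r\ge1}(4r^2-1)^{-1}=1$. The rule is exact in degrees less than $Q$. Indeed, the sum over longitudes annihilates the harmonics of nonzero order, and the sum over colatitudes is Fejér's first rule, which is exact for polynomials in $\cos\vartheta$ of degree less than $Q$ (see Waldvogel, 2006).

We superpose one independent band per pole:

$$Z_{\rm band}(\boldsymbol s)=\sum_{j}\sum_{n=0}^N\sqrt{\frac{w_ja_n}{c_n}}\,\operatorname{Re}\big(\zeta_{n,j}\langle\boldsymbol z_{\boldsymbol u_j},\boldsymbol s\rangle^n\big),\qquad\boldsymbol s\in\mathbb{S}^2.\tag{3.1}$$

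### 3.1. Moments and distribution of $Z_{\rm band}$

**Theorem 3.1.** *The laws of $Z_{\rm band}$ and $Z$, as random functions on the whole sphere, are at total variation distance at most $\varepsilon$. Moreover, the two fields can be coupled so that $\mathbb{E}\|Z_{\rm band}-Z\|_\infty^2\le\varepsilon^2/4$.*

**Proof.** The components $Z_{\rm band}^{(n)}=\Pi_nZ_{\rm band}$ are independent centered Gaussian vectors with covariance operators $v_nR_n$. By Theorem 2.1,

$$\|R_n-I\|_{\rm HS}\le(2N+1)e^{-\ell}\le1/2.$$

Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the Kullback–Leibler divergence of $Z_{\rm band}$ from $Z$ is at most $\frac12\sum_n\|R_n-I\|_{\rm HS}^2$. By Pinsker's inequality, the total variation distance is $\lesssim N^{3/2}e^{-\ell}$.

For the coupling, set $Z^{(n)}=R_n^{-1/2}Z^{(n)}_{\rm band}$. Then

$$\mathbb{E}\|Z^{(n)}_{\rm band}-Z^{(n)}\|_\infty^2\le(2n+1)v_n\|R_n^{1/2}-I\|_{\rm HS}^2\le a_n\|R_n-I\|_{\rm HS}^2 .$$

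Minkowski's inequality bounds the root mean square of $\|Z_{\rm band}-Z\|_\infty$ by a constant times $N^{3/2}e^{-\ell}$. Both claims follow when $\kappa$ is large. $\square$

The number $Q^2\lesssim N\log(N/\varepsilon)$ of fixed bands is optimal up to the logarithm when $a_N>0$. Each band spans two dimensions of $H_N$, so fewer than $N+1$ of them give a law that is singular with respect to that of $Z$.

### 3.2. Practical implementation

We obtain $Z_{\rm sim}(\boldsymbol s)$ from (3.1) through two modifications.

1. Keep only the terms with $a_n>0$ and $n\langle\boldsymbol u_j,\boldsymbol s\rangle^2\le2\ell$. We call them *active* at $\boldsymbol s$.
2. Assign to each real normal variable its own block of $b=\lceil5\ell\rceil$ bits. The block selects a dyadic interval of length $2^{-b}$ in $[0,1]$. Replace the variable by the normal quantile of the midpoint of that interval.

This is a nonadaptive pointwise algorithm with $S=0$.

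**Theorem 3.2.** *For every correlation function of degree at most $N$, the algorithm satisfies $\mathbb{E}\|Z_{\rm sim}-Z\|_\infty^2\le\varepsilon^2$. At every site, the number of bits read is*

$$\lesssim\log^{7/2}(N/\varepsilon)\sum_{n:\,a_n>0}\frac N{\sqrt{n+1}}.\tag{3.2}$$

*This is $\lesssim N^{3/2}\log^{7/2}(N/\varepsilon)$ in all cases, and $\lesssim N^{1/2}\log^{7/2}(N/\varepsilon)$ when $a_N=1$.*

**Proof.** *Accuracy.* A term that is not active satisfies

$$|\langle\boldsymbol z_{\boldsymbol u_j},\boldsymbol s\rangle|^n\le\exp(-n\langle\boldsymbol u_j,\boldsymbol s\rangle^2/2)\le e^{-\ell}.$$

Couple each normal variable $U$ with its rounded version $\widehat U$ through the quantile function. The oscillations of this function over the interior dyadic intervals add up to $O(\sqrt b)$. The two extreme intervals contribute $O(b2^{-b})$ to the mean square error. Hence $\mathbb{E}(U-\widehat U)^2\lesssim b2^{-b}\lesssim e^{-2\ell}$. Now

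$$\|Z_{\rm sim}-Z_{\rm band}\|_\infty\le\sum_{n,j}\sqrt{w_ja_n/c_n}\,\big(e^{-\ell}|\zeta_{n,j}|+|\zeta_{n,j}-\widehat\zeta_{n,j}|\big).$$

By (2.2) and the Cauchy–Schwarz inequality, the right side has root mean square $\lesssim N^{3/4}Qe^{-\ell}$, which is at most $\varepsilon/2$ for large $\kappa$. Together with Theorem 3.1, this proves the first claim.

*Cost.* Fix $n\ge1$ and put $h=\sqrt{2\ell/n}$, so that $h\ge1/Q$. Each pole is the center of a coordinate rectangle of measure $2\pi^2/Q^2$ for $\mathrm d\vartheta\,\mathrm d\varphi$, whose points are within distance $5/Q$ of the pole. The rectangles of the active poles are disjoint and lie in the strip $\{\boldsymbol u:|\langle\boldsymbol u,\boldsymbol s\rangle|\le6h\}$.

We bound the measure of this strip for $\mathrm d\vartheta\,\mathrm d\varphi$, which is the area element divided by $\sin\vartheta$. The region where $\min(\vartheta,\pi-\vartheta)\le h$ contributes $O(h)$. The strip meets any cap of radius $r\ge h$ in an area $O(hr)$, so each region $r<\min(\vartheta,\pi-\vartheta)\le2r$ also contributes $O(h)$. The rest of the sphere is covered by $O(\ell)$ such regions. The number of active terms of degree $n$ is therefore

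$$\lesssim Q^2h\ell\lesssim N\ell^{5/2}n^{-1/2}.$$

Degree zero has at most $Q^2\lesssim N\ell$ terms. Each term reads $2b$ bits, which gives (3.2). $\square$

The active poles of a given degree form at most two arcs on each of the $Q$ parallels, so they can be listed directly. Thus (3.2) also bounds the arithmetic work per site, once the deterministic weights and coefficients are tabulated, if elementary functions and the normal quantile count as single operations.

## 4. Lower bounds

### 4.1. Statements

We begin with a single degree, which is the building block simulated by Emery et al. (2019).

**Theorem 4.1.** *Let $C(\theta)=P_N(\cos\theta)$.*

*(a) Any pointwise algorithm such that $\|Z_{\rm sim}-Z\|_2\le1/(200(2N+1))$ with probability at least $9/10$ satisfies*

$$S+225\sqrt N\,q\ge2N-1.$$

*(b) Any nonadaptive algorithm such that $\mathbb{E}\|Z_{\rm sim}-Z\|_2^2\le40^{-2}$ satisfies*

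$$S+120\sqrt N\,q\ge N/10.$$

These bounds cannot simply be added over degrees, because neighboring degrees can be combined into well localized functions, as needlets show. The next theorem says that for irregular spectra the costs do add up. Let $I_N$ be the set of multiples of $3$ in $(N/2,N-2]$. For a nonempty set $B\subset I_N$, let $C_B$ be the correlation function whose power spectrum is constant on $B$ and zero elsewhere.

**Theorem 4.2.** *Each of the following statements holds with probability tending to one as $N\to\infty$.*

*(a) Let $A$ be a uniformly random subset of $I_N$. Then $|A|\ge N/13$. For every nonempty $B\subset A$, any pointwise algorithm for $C_B$ such that $\|Z_{\rm sim}-Z\|_2\le1/(200(N+1)^2)$ with probability at least $9/10$ satisfies*

$$S+15\sqrt N(\log N)^7\,q\ge N|B|-2.$$

*(b) Let $X_0,\ldots,X_N$ be independent, with a common fixed law on $[0,1]$ of positive variance. Let $C$ have degree at most $N$ and power spectrum proportional to $(X_n)$. Then any nonadaptive algorithm for $C$ such that $\mathbb{E}\|Z_{\rm sim}-Z\|_2^2\le\varepsilon_0^2$ satisfies*

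$$S+\sqrt N(\log N)^7\,q\ge c_0N^2,$$

*where $\varepsilon_0,c_0>0$ depend only on the law of $X_0$.*

In both parts the spectrum is drawn first, and the algorithm may depend on it. Let $q^*(C,\varepsilon)$ be the infimum of the costs of pointwise algorithms with $S=0$ and $\mathbb{E}\|Z_{\rm sim}-Z\|_2^2\le\varepsilon^2$. Theorems 3.2, 4.1(a) and 4.2(a), together with Markov's inequality, give our main conclusion.

**Corollary 4.3.** *Fix $p\ge3$. For all large $N$, with constants depending only on $p$,*

$$N^{1/2}\lesssim q^*\big(P_N(\cos\theta),N^{-p}\big)\lesssim N^{1/2}(\log N)^{7/2},$$

$$\frac{N^{3/2}}{(\log N)^7}\lesssim\sup_{\deg C\le N}q^*(C,N^{-p})\lesssim N^{3/2}(\log N)^{7/2}.$$

*The lower bounds remain valid if one allows $S\le N$ and $S\le N^2/20$, respectively.*

### 4.2. An uncertainty principle

We say that a self-adjoint operator $K$ on $L^2(\sigma)$ has *property* $\mathrm U(\alpha,\delta)$ if $\|K\|\le1$ and

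$$|(Kg,g)|\le\delta\|g\|_2^2\qquad\text{whenever }\sigma\{g\ne0\}\le\alpha.$$

For $n\ge2$, let $\Delta_n$ be the operator with kernel $k_n(\langle\boldsymbol s,\boldsymbol s'\rangle)$, where

$$k_n(t)=(2n+1)(1-t^2)P_n(t).$$

The inequality $(1-t^2)^{1/4}|P_n(t)|\le\sqrt{2/(\pi n)}$ (Szegő, 1975, Theorem 7.3.3) gives

$$|k_n(t)|\le3\sqrt n,\qquad t\in[-1,1].\tag{4.1}$$

Two applications of the three-term recurrence give

$$\Delta_n=\lambda_n\Pi_n-\lambda_n^+\Pi_{n+2}-\lambda_n^-\Pi_{n-2},\tag{4.2}$$

with

$$\lambda_n=\frac{2(n^2+n-1)}{(2n-1)(2n+3)},\quad\lambda_n^+=\frac{(n+1)(n+2)}{(2n+3)(2n+5)},\quad\lambda_n^-=\frac{n(n-1)}{(2n-3)(2n-1)}.$$

These three numbers lie in $[0,1]$, and $\lambda_n\ge2/5$. If $\sigma\{g\ne0\}\le\alpha$, then $\|g\|_1^2\le\alpha\|g\|_2^2$. By (4.1), it follows that

$$\Delta_n\text{ has property }\mathrm U(\alpha,3\alpha\sqrt n).\tag{4.3}$$

The triples $\{n-2,n,n+2\}$, $n\in I_N$, are disjoint. Any combination of the $\Delta_n$, $n\in I_N$, with coefficients in $[-1,1]$ thus has norm at most one. With random coefficients, such a combination of about $N/6$ terms is almost as small on localized functions as a single term.

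**Theorem 4.4.** *Let $\eta_n$, $n\in I_N$, be independent centered variables with $|\eta_n|\le1$, and let $K=\sum_{n\in I_N}\eta_n\Delta_n$. If $1/N\le\alpha\le1/(3\sqrt N)$, then*

$$\mathbb{E}\sup\big\{|(Kg,g)|:\|g\|_2=1,\ \sigma\{g\ne0\}\le\alpha\big\}\lesssim(\alpha\sqrt N)^{1/3}(\log N)^2.$$

*In particular, for $\alpha_N=N^{-1/2}(\log N)^{-7}$ and any fixed $\delta>0$, the operator $K$ has property $\mathrm U(\alpha_N,\delta)$ with probability tending to one.*

The proof is given in Appendix A.2.

### 4.3. From uncertainty to cost

**Lemma 4.5.** *Let $V\subset L^2(\sigma)$ have finite dimension $D$, and let $Z$ be a centered Gaussian vector of $V$ with covariance $I/D$. Suppose that $K$ has property $\mathrm U(\alpha,1/5)$ and that $(Kf,f)\ge\frac25\|f\|_2^2$ on $V$. Then any pointwise algorithm such that $\|Z_{\rm sim}-Z\|_2\le1/(200D)$ with probability at least $9/10$ satisfies*

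$$S+15q/\alpha\ge D-2.$$

**Proof.** Let $f\in V$, $\sigma(E)\le\alpha$ and $g=f1_E$. Then

$$\tfrac15\|f\|_2^2\le(Kf,f)-(Kg,g)=(K(f-g),f+g)\le2\|f1_{E^c}\|_2\|f\|_2,$$

so that

$$\|f\|_2\le10\,\|f1_{E^c}\|_2.\tag{4.4}$$

Assume $q<\infty$, and put $\tau=\min\{1,\alpha/(10q)\}$. Obtain $\xi'$ from $\xi$ by resampling each bit independently with probability $\tau$. Let $Z'_{\rm sim}$ be the output for $(W,\xi')$. Given $(W,\xi,\xi')$, draw $Z$ and $Z'$ independently from the conditional law of the coupling, evaluated at $(W,\xi)$ and $(W,\xi')$, respectively.

The output at a site changes only if a bit read there is resampled. Hence $E=\{Z_{\rm sim}\ne Z'_{\rm sim}\}$ satisfies $\mathbb{E}\sigma(E)\le\tau q\le\alpha/10$. With probability at least $7/10$, we have $\sigma(E)\le\alpha$ and both outputs meet the accuracy bound. Applying (4.4) to $Z-Z'$ then gives

$$\|Z-Z'\|_2\le10\cdot\frac2{200D}=\frac1{10D}.$$

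Partition $V$ into cubes $\Gamma$ of side $D^{-1/2}$ by a uniformly shifted grid. Two points at distance $r$ have $\ell^1$ distance at most $\sqrt D\,r$, so they are separated with probability at most $Dr$. There is therefore a fixed grid for which

$$\mathbb{P}(Z\text{ and }Z'\text{ lie in the same cube})\ge3/5.\tag{4.5}$$

Each cube satisfies $\mathbb{P}(Z\in\Gamma)\le(2\pi)^{-D/2}\le2^{-D}$.

Bonami's hypercontractive inequality (see O'Donnell, 2014, Chapters 9 and 10) states that

$$\mathbb{E}\,\phi(\xi)\phi(\xi')\le\big(\mathbb{E}|\phi(\xi)|^{2-\tau}\big)^{2/(2-\tau)}.$$

It extends to infinitely many bits by martingale convergence. If $0\le\phi\le1$, the right side is at most $(\mathbb{E}\phi)^{1+\tau/2}$. We apply this to $\phi(\xi)=\mathbb{P}(Z\in\Gamma\mid W=x,\xi)$. Write $p(x,\Gamma)=\mathbb{P}(W=x,Z\in\Gamma)$, and $p(\Gamma\mid x)$ for the conditional probability. By Jensen's inequality, the probability in (4.5) is at most

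$$\sum_{x,\Gamma}p(x,\Gamma)\,p(\Gamma\mid x)^{\tau/2}\le\Big(\sum_{x,\Gamma}p(x,\Gamma)\,p(\Gamma\mid x)\Big)^{\tau/2}\le2^{(S-D)\tau/2}.$$

Thus $D-S\le(2/\tau)\log_2(5/3)\le3/(2\tau)\le2+15q/\alpha$. $\square$

**Lemma 4.6.** *Let $Z$ have correlation function (2.1), and put $v=\max_nv_n$. Let $\rho>0$, and suppose that $K$ has property $\mathrm U(\alpha,\rho/16)$ and that $\mathbb{E}(KZ,Z)\ge\rho$. Then any nonadaptive algorithm such that $\mathbb{E}\|Z_{\rm sim}-Z\|_2^2\le(\rho/16)^2$ satisfies*

$$S+q/\alpha\ge\rho/(8v).$$

**Proof.** Assume $q<\infty$. Since $\mathbb{E}\|Z\|_2^2=1$, we have $\rho\le1$ and $\mathbb{E}\|Z_{\rm sim}\|_2^2\le4$. Given $W$, let $J$ be the set of positions that are read on a set of sites of measure greater than $\alpha$. Then $\mathbb{E}|J|\le q/\alpha$. The discrete variable $M=(W,(\xi_j)_{j\in J})$ thus has entropy at most $S+q/\alpha$ bits.

Conditionally on $W$, expand the output in the Walsh basis:

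$$Z_{\rm sim}=\sum_{T\text{ finite}}g_T\prod_{j\in T}(-1)^{\xi_j},\qquad g_T\in L^2(\sigma).$$

By nonadaptivity, $g_T(\boldsymbol s)=0$ unless all positions in $T$ are read at $\boldsymbol s$. Hence $\sigma\{g_T\ne0\}\le\alpha$ when $T\not\subset J$. The terms with $T\subset J$ add up to $G=\mathbb{E}(Z_{\rm sim}\mid M)$. By orthogonality,

$$\mathbb{E}(KZ_{\rm sim},Z_{\rm sim})=\mathbb{E}\sum_T(Kg_T,g_T)\le\mathbb{E}\|G\|_2^2+4\rho/16.$$

The left side differs from $\mathbb{E}(KZ,Z)$ by at most $3\rho/16$. It follows that $\mathbb{E}\|G\|_2^2\ge9\rho/16$, and so

$$\big(\mathbb{E}\|\mathbb{E}(Z\mid M)\|_2^2\big)^{1/2}\ge\tfrac34\sqrt\rho-\tfrac1{16}\rho\ge\tfrac12\sqrt\rho.\tag{4.6}$$

For a unit vector $f$ and an event $F$ of positive probability, Jensen's inequality gives

$$\exp\big(t\,\mathbb{E}[(Z,f)\mid F]\big)\le e^{vt^2/2}/\mathbb{P}(F).$$

Optimizing in $t$ and $f$ yields $\|\mathbb{E}(Z\mid F)\|_2^2\le2v\log(1/\mathbb{P}(F))$. Averaging over the values of $M$ and using (4.6), we get $\rho/4\le2v(S+q/\alpha)$. $\square$

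**Proof of Theorem 4.1.** Take $K=\Delta_N$ and use (4.2) and (4.3). Part (a) is Lemma 4.5 with $V=H_N$ and $\alpha=1/(15\sqrt N)$. Part (b) follows from Lemma 4.6 with $\rho=2/5$, $v=1/(2N+1)$ and $\alpha=1/(120\sqrt N)$. $\square$

**Proof of Theorem 4.2.** (a) Since $|I_N|=N/6+O(1)$, the bound on $|A|$ follows from the law of large numbers. Put $\eta_n=1$ on $A$ and $\eta_n=-1$ on $I_N\setminus A$. By Theorem 4.4, $K$ has property $\mathrm U(\alpha_N,1/5)$ with probability tending to one. For $n\in A$, it acts on $H_n$ as multiplication by $\lambda_n\ge2/5$. Apply Lemma 4.5 to $V=\bigoplus_{n\in B}H_n$, whose dimension lies between $N|B|$ and $(N+1)^2$.

(b) Put $\Sigma=\sum_{n\le N}(2n+1)X_n$, so that $v_n=X_n/\Sigma$, and let $\eta_n=X_n-\mathbb{E}X_n$. For the given spectrum, (4.2) yields

$$\Sigma\cdot\mathbb{E}(KZ,Z)=\sum_{n\in I_N}\eta_n\big\{(2n+1)\lambda_nX_n-(2n+5)\lambda_n^+X_{n+2}-(2n-3)\lambda_n^-X_{n-2}\big\}.$$

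As functions of the spectrum, the summands are independent and $O(N)$. Each has mean $(2n+1)\lambda_n\operatorname{var}X_0\ge\frac25N\operatorname{var}X_0$. Also, $\Sigma/N^2$ tends in probability to $\mathbb{E}X_0\in(0,1)$. By Chebyshev's inequality, with probability tending to one,

$$\mathbb{E}(KZ,Z)\ge\rho:=\tfrac1{20}\operatorname{var}X_0,\qquad v\le\frac2{N^2\,\mathbb{E}X_0}.$$

Theorem 4.4 provides property $\mathrm U(\alpha_N,\rho/16)$, and Lemma 4.6 applies with $\varepsilon_0=\rho/16$. $\square$

## 5. Discussion

The results extend to fields of unbounded degree by truncation. Fix $\nu>0$, and consider all covariances with $\sum_na_n\le1$ and $\sum_{n>k}a_n\le k^{-2\nu}$ for $k\ge1$. A root mean square error $\varepsilon$ in $L^2(\sigma)$ is reached with $N$ of order $\varepsilon^{-1/\nu}$. Our algorithm then costs $\varepsilon^{-3/(2\nu)}$ per site up to logarithms, against $\varepsilon^{-2/\nu}$ for the harmonic expansion. Among nonadaptive algorithms with $S=0$, this exponent is optimal over the class. To see this, multiply a covariance from Theorem 4.2(b) by $N^{-2\nu}$, with $N=\lfloor(\varepsilon_0/\varepsilon)^{1/\nu}\rfloor$.

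The lower bounds do not say that every covariance is expensive. Regular spectra have localized needlet expansions (Bachmayr and Djurdjevac, 2023), and Theorem 4.2(b) shows that some such regularity is needed, even for spectra that are constant up to a factor of two. Likewise, when a whole realization can be stored, global transforms remain the natural choice. The parameter $S$ quantifies this alternative: in Corollary 4.3, the exponents are unchanged until the stored state is comparable in size to the dimension of the field.

We have not determined the exact powers of the logarithm. We also do not know whether adaptive algorithms can improve on the exponents $1/2$ and $3/2$ when only a fixed accuracy is required.

## Appendix A. Deferred proofs

### A.1. Proof of Theorem 2.1

Let $\boldsymbol G$ be a standard Gaussian vector of $\mathbb{R}^3$. Since $\boldsymbol z_{\boldsymbol u}$ and $\overline{\boldsymbol z_{\boldsymbol u'}}$ are null vectors, Wick's formula gives

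$$\mathbb{E}\langle\boldsymbol z_{\boldsymbol u},\boldsymbol G\rangle^n\langle\overline{\boldsymbol z_{\boldsymbol u'}},\boldsymbol G\rangle^n=n!\,\langle\boldsymbol z_{\boldsymbol u},\overline{\boldsymbol z_{\boldsymbol u'}}\rangle^n.$$

Passing to polar coordinates and normalizing at $\boldsymbol u=\boldsymbol u'$, we find that the Hermitian product of $\beta_{n,\boldsymbol u}$ and $\beta_{n,\boldsymbol u'}$ is $(\langle\boldsymbol z_{\boldsymbol u},\overline{\boldsymbol z_{\boldsymbol u'}}\rangle/2)^n$. Its modulus does not depend on the bases, so we may choose the same vector $\boldsymbol e$ for both poles. Then $\langle\boldsymbol z_{\boldsymbol u},\overline{\boldsymbol z_{\boldsymbol u'}}\rangle=1+\langle\boldsymbol u,\boldsymbol u'\rangle$.

Put $m=2n$, and let $F$ be the Hermitian operator on the complexification of $H_n$ with kernel $(m+1)\sum_jw_j\beta_{n,\boldsymbol u_j}(\boldsymbol s)\overline{\beta_{n,\boldsymbol u_j}(\boldsymbol s')}$. Its trace is $m+1=\dim H_n$. Hence

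$$\|F-I\|_{\rm HS}^2=(m+1)^2\sum_{j,k}w_jw_k\Big(\frac{1+\langle\boldsymbol u_j,\boldsymbol u_k\rangle}2\Big)^m-(m+1).\tag{A.1}$$

Rodrigues' formula and integration by parts give

$$\Big(\frac{1+t}2\Big)^m=\sum_{l=0}^m\frac{(2l+1)\,m!^2}{(m-l)!\,(m+l+1)!}P_l(t)=\sum_{l=0}^m(T_l-T_{l+1})P_l(t),$$

where $T_l=m!^2/((m-l)!\,(m+l)!)$ for $l\le m$, and $T_l=0$ for $l>m$.

Insert this expansion in (A.1). The term $l=0$ cancels $-(m+1)$, and the terms $1\le l<Q$ vanish by exactness of the rule. Since $|P_l|\le1$, the remaining terms add up to at most $(m+1)^2T_Q$. For $Q\le m$,

$$T_Q=\prod_{i=1}^Q\Big(1-\frac Q{m+i}\Big)\le e^{-Q^2/(2m)},$$

and this bound is trivial for $Q>m$. Finally, the kernel of $R_n-I$ is the real part of that of $F-I$, so its Hilbert–Schmidt norm is no larger. $\square$

### A.2. Proof of Theorem 4.4

Put $L=\log N$, $\beta=3\alpha\sqrt N$ and $\gamma=\beta^{2/3}$, so that $N^{-1/2}\le\beta\le\gamma\le1$. Call $g$ *admissible* if $\|g\|_2=1$ and $g$ vanishes outside a set $E$ of measure $\alpha$. For $n\in I_N$, define

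$$x_n(g)=(\Delta_ng,g),\qquad\mu_n(g)=\|(\Pi_{n-2}+\Pi_n+\Pi_{n+2})g\|_2^2.$$

By (4.2) and (4.3),

$$|x_n(g)|\le\min\{\mu_n(g),\beta\},\qquad\sum_n\mu_n(g)\le1.\tag{A.2}$$

Sogge (1986) proved that $\|f\|_6\lesssim n^{1/6}\|f\|_2$ for $f\in H_n$, $n\ge1$. With Hölder's inequality, this gives

$$\|1_E\Delta_ng\|_2\le\alpha^{1/3}\|\Delta_ng\|_6\lesssim\sqrt{\gamma\mu_n(g)}.\tag{A.3}$$

Let $\mathcal X\subset\mathbb{R}^{I_N}$ be the set of all vectors $x(g)$ with $g$ admissible, and let $|\cdot|$ denote the Euclidean norm. We must bound $\mathbb{E}\sup_{x\in\mathcal X}|\sum_n\eta_nx_n|$. We estimate the covering numbers of $\mathcal X$ by Maurey's empirical method, applied separately to the two arguments of $(\Delta_ng,g)$.

*Step 1: sampling.* Fix an admissible $g$ and an integer $1\le m\le2N$. On $E$, define the probability density $p=(g^2+1/\alpha)/2$ and the function $\omega=g/p$. Then $|\omega|\le\sqrt\alpha$ and $\omega^2p\le2$. Let $\boldsymbol t_1,\ldots,\boldsymbol t_m,\boldsymbol t'_1,\ldots,\boldsymbol t'_m$ be independent points with law $p\,\mathrm d\sigma$.

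Suppose that $\|h\|_\infty\le3\sqrt{\alpha N}$. The variable $\omega(\boldsymbol t_i)h(\boldsymbol t_i)$ is then bounded by $\beta$, has mean $(g,h)$, and has second moment at most $2\|1_Eh\|_2^2$. By Bernstein's inequality (see Boucheron et al., 2013), with probability at least $1-N^{-2}$,

$$\Big|\frac1m\sum_i\omega(\boldsymbol t_i)h(\boldsymbol t_i)-(g,h)\Big|\lesssim\|1_Eh\|_2\sqrt{\frac Lm}+\frac{\beta L}m.\tag{A.4}$$

Define

$$h_n(\boldsymbol s)=\frac1m\sum_i\omega(\boldsymbol t_i)k_n(\langle\boldsymbol s,\boldsymbol t_i\rangle),\qquad U_n=\frac1m\sum_i\omega(\boldsymbol t'_i)h_n(\boldsymbol t'_i).$$

By (4.1), both $h_n$ and $\Delta_ng$ are bounded by $3\sqrt{\alpha N}$. We now make three estimates, writing $\mu_n=\mu_n(g)$.

First, $(g,h_n)=m^{-1}\sum_i\omega(\boldsymbol t_i)\Delta_ng(\boldsymbol t_i)$. Thus (A.4) with $h=\Delta_ng$, together with (A.3), gives

$$|(g,h_n)-x_n(g)|\lesssim\sqrt{\gamma\mu_nL/m}+\beta L/m.$$

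Second, $1_Eh_n$ is an average of $m$ independent vectors of $L^2(\sigma)$, each with mean $1_E\Delta_ng$ and norm at most $\beta$. Its expected distance from its mean is at most $\beta/\sqrt m$. The bounded differences inequality and (A.3) give, with probability at least $1-N^{-2}$,

$$\|1_Eh_n\|_2\lesssim\sqrt{\gamma\mu_n}+\beta\sqrt{L/m}.$$

Third, condition on the first sample and apply (A.4) to the second one, with $h=h_n$. By the previous estimate,

$$|U_n-(g,h_n)|\lesssim\sqrt{\gamma\mu_nL/m}+\beta L/m.$$

The total probability of failure is at most $3|I_N|N^{-2}<1$. Hence there is a choice of the $2m$ points for which

$$|U_n-x_n(g)|\lesssim\sqrt{\gamma\mu_n(g)L/m}+\beta L/m\qquad\text{for all }n\in I_N.\tag{A.5}$$

*Step 2: covering.* The vector $(U_n)$ depends only on the $2m$ points and the $2m$ values of $\omega$ at these points, which lie in $[-1,1]$. Round the points to a fixed $N^{-5}$-net of cardinality $O(N^{10})$, and the values to multiples of $N^{-5}$. By (4.1) and Markov's inequality for polynomials, $|k_n'|\le3N^{5/2}$ on $[-1,1]$. Rounding therefore changes $U_n$ by $O(N^{-5/2})$, which is $O(\beta/m)$, and (A.5) is preserved. The number of rounded configurations is at most $e^{O(mL)}$.

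Suppose that $g$ and $g'$ have the same rounded configuration, and put $\bar\mu_n=\mu_n(g)+\mu_n(g')$. By (A.2) and (A.5),

$$|x_n(g)-x_n(g')|\lesssim\sqrt{\gamma\bar\mu_nL/m}+\min\{\beta L/m,\bar\mu_n\}\lesssim\sqrt{\gamma\bar\mu_nL/m}.$$

The last step bounds the minimum by the geometric mean and uses $\beta\le\gamma$. Since $\sum_n\bar\mu_n\le2$, the set $\mathcal X$ can be partitioned into at most $e^{O(mL)}$ classes of Euclidean diameter $\lesssim\sqrt{\gamma L/m}$.

*Step 3: chaining.* For a finite set $\mathcal Y\subset\mathbb{R}^{I_N}$, Hoeffding's lemma gives

$$\mathbb{E}\max_{y\in\mathcal Y}\Big|\sum_n\eta_ny_n\Big|\le\sqrt{2\log(2|\mathcal Y|)}\,\max_{y\in\mathcal Y}|y|.\tag{A.6}$$

Use Step 2 with $m=2^k$, $0\le k\le k_*$, where $N\le2^{k_*}<2N$. Choose one representative in each class, and let $\pi_kx\in\mathcal X$ be the representative of $x$ at level $k$. Decompose

$$x=\pi_0x+\sum_{k=1}^{k_*}(\pi_kx-\pi_{k-1}x)+(x-\pi_{k_*}x).$$

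By (A.2), $|\pi_0x|\le\sqrt\beta$, so (A.6) bounds the contribution of the first term by $O(\sqrt{\beta L})$. The $k$th increment takes at most $e^{O(2^kL)}$ values and has norm $O(\sqrt{\gamma L2^{-k}})$, so it contributes $O(\sqrt\gamma\,L)$. By the Cauchy–Schwarz inequality, the last term contributes at most $\sqrt N\,|x-\pi_{k_*}x|\lesssim\sqrt{\gamma L}$.

Since $k_*\lesssim L$, the total is $O(\sqrt\gamma\,L^2)$, which is the stated bound. For $\alpha=\alpha_N$ it is $O(L^{-1/3})$, and Markov's inequality gives the last assertion. $\square$
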